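\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathcal C}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\av}{\operatorname{av}}
\newcommand{\vol}{\operatorname{vol}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\numberwithin{equation}{section}

\title{Sampling discretization error of the square norm for convex
function classes beyond small smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Temlyakov proved that if a bounded class has entropy numbers
$O(n^{-r}\log^b n)$ in the uniform norm, $0<r<1/2$, $b\ge0$, then its square
norm can be discretized at $m$ points with absolute error
$O(m^{-r}\log^b m)$. He asked what happens for $r\ge1/2$. We prove the same
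bound for all $r>0$ for linear images of unit balls of spaces of type $2$,
and for $r>1/p$ in the case of type $p>1$. The weights are nonnegative, and
they are equal if $r<1$. For $r>1$ an entropy condition in $L_2$ is enough.
For arbitrary convex classes and weighted formulas we show that the rate
$m^{-r}$ is guaranteed, up to logarithms, exactly when $r\le1/2$ or $r\ge1$.
For every $r\in(1/2,1)$ it can fail by a power of $m$.
\end{abstract}

\section{Introduction}

This paper concerns the relation between the entropy of a function class and
the accuracy with which finitely many function values reproduce the $L_2$
norm on that class. The results are stated in this section and commented on
in Section \ref{Disc}.

{\bf Discretization errors.} Let $\Omega$ be a compact metric space with a
Borel probability measure $\mu$, and let $W\subset\C(\Omega)$ be a class of
real functions. Put
$$
er_m^o(W):=\inf_{\xi^j\in\Omega,\ \la_j\in\R}\ \sup_{f\in W}
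\Big|\|f\|_2^2-\sum_{j=1}^m\la_jf(\xi^j)^2\Big|.
$$
We write $er_m^+(W)$ if we require $\la_j\ge0$, and $er_m(W)$ if we require
$\la_j=1/m$. Thus $er_m^o\le er_m^+\le er_m$. The entropy number $\e_n(W,Y)$
is the infimum of those $\e$ for which $2^n$ balls of radius $\e$ in $Y$,
centered in $W$, cover $W$. Logarithms are to the base $2$, and $\ll$ denotes
an inequality up to a constant factor. Our basic assumption is
\begin{equation}\label{ent}
\sup_{f\in W}\|f\|_\infty\le M,\qquad
\e_n(W,L_\infty)\le n^{-r}(\log(n+1))^b,\quad n\in\N,
\end{equation}
where $r>0$ and $b\ge0$.

The main theorem of \cite{T2} (see \cite{T1} for $b=0$) states that for
$r<1/2$ condition \eqref{ent} implies $er_m(W)\ll m^{-r}(\log(m+1))^b$. Both
papers ask whether this remains true for $r\ge1/2$. The best general estimate
in the literature known to us is due to Kosov and Temlyakov
\cite[Theorem 1.3]{KT}:
\begin{equation}\label{KT}
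er_m(W)\le CMm^{-1/2}\Big(M+\sum_{n=0}^m(n+1)^{-1/2}\e_n(W,L_\infty)\Big).
\end{equation}
It loses a logarithm at $r=1/2$ and gives only $m^{-1/2}$ for $r>1/2$. This
barrier comes from the use of independent random points.

We pass the barrier for convex classes. A Banach space $X$ has type
$p\in(1,2]$ if $\E\|\sum\pm x_i\|\le C(X)(\sum\|x_i\|^p)^{1/p}$ for all finite
families in $X$, the signs being independent and uniform. We call $W$ a
{\it class of type $p$} if it is the image of the unit ball of such a space
under a bounded linear map into $\C(\Omega)$. Sobolev classes of isotropic or
mixed smoothness built on $L_q$, $1<q<\infty$, and embedded in $\C(\Omega)$
are of type $\min(q,2)$.

\begin{Theorem}\label{T1}
Let $W$ be a class of type $p\in(1,2]$ satisfying \eqref{ent}. Assume that
either $p=2$ and $r>0$, or $r>1/p$. Then
$$
er_m^+(W)\le C(M,r,b,p,X)\,m^{-r}(\log(m+1))^b,\qquad m\in\N.
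$$
If in addition $r<1$, the same bound holds for $er_m(W)$.
\end{Theorem}

The new part is $r\ge1/2$, and the order of the bound is sharp (see Section
\ref{Disc}). For $r>1$ the uniform norm can be removed from the hypothesis,
and the type assumption affects only the logarithm.

\begin{Theorem}\label{T2}
Let $r>1$ and $b\ge0$, and let $W\subset\C(\Omega)$ be convex with
\begin{equation}\label{ent2}
\sup_{f\in W}\|f\|_2\le M,\qquad
\e_n(W,L_2(\mu))\le n^{-r}(\log(n+1))^b,\quad n\in\N.
\end{equation}
Then
$$
er_m^+(W)\le C(M,r,b)\,m^{-r}(\log(m+1))^{r+2b+3/2}.
$$
If $W$ is of type $p>1$, then
$er_m^+(W)\le C(M,r,b,p,X)\,m^{-r}(\log(m+1))^b$.
\end{Theorem}

\begin{Theorem}\label{T3}
Let $W$ be convex and satisfy \eqref{ent} with $1/2<r\le1$. Then
$$
er_m^+(W)\le C(M,r,b)\,m^{1-2r}(\log(m+1))^{2b+7/2}.
$$
\end{Theorem}

For general convex classes, a loss in the power for $1/2<r<1$ and a loss in
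the logarithm for $r>1$ are both unavoidable. In the next two theorems
$\Omega=[0,1]$ and $\mu$ is the Lebesgue measure.

\begin{Theorem}\label{T4}
For every $r\in(1/2,1)$ there are $p>1$, $\delta>0$, $c>0$ and a class $W$ of
type $p$ which satisfies \eqref{ent} with $M=1$, $b=0$, and for which
$$
er_m^o(W)\ge c\,m^{-r+\delta},\qquad m\in\N.
$$
\end{Theorem}

\begin{Theorem}\label{T5}
Let $r>1$ and $b\ge0$. For each $m\ge2$ there are convex classes $W$ and $W'$,
depending on $m$ and satisfying \eqref{ent} and \eqref{ent2} respectively with
$M=1$, such that
$$
er_m^o(W)\ge c\,m^{-r}(\log m)^{r+2b},\qquad
er_m^o(W')\ge c\,m^{-r}(\log m)^{r+2b+1},
$$
where $c=c(r,b)>0$.
\end{Theorem}

So the first bound of Theorem \ref{T2} is optimal up to a factor
$(\log m)^{1/2}$. Estimate \eqref{KT} and Theorems \ref{T2}--\ref{T4} answer
the weighted form of Temlyakov's question for convex classes on the power
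scale.

\begin{Corollary}
Let $r>0$. The following are equivalent.

(i) For all $\Omega$, $\mu$ and every convex $W$ satisfying \eqref{ent} with
$b=0$, we have $er_m^o(W)\ll m^{-r}(\log(m+1))^{a}$ with some $a$.

(ii) Either $r\le1/2$ or $r\ge1$.
\end{Corollary}

In Section \ref{B} we reduce the upper bounds to estimates of Gaussian widths.
These estimates are proved in Section \ref{U}, where $f^2$ is treated as a
tensor square. The lower bounds are proved in Section \ref{L}.

\section{A connection to partial colorings}\label{B}

The scheme of this section is a familiar one. For the passage from colorings
to cubature formulas see \cite{ABN} and the references there. Repeated
reweighting by fractional colorings was used for sparsification in \cite{RR}.

We denote Hilbert norms by $|\cdot|$. For a subset $K$ of a Hilbert space with
isonormal Gaussian process $g$, let $\rho(K):=\sup_{a\in K}|a|$, and let $w(K)$
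be the supremum of $\E\max_{a\in K_0}|g(a)|$ over finite $K_0\subset K$. We use
the standard inequalities (see \cite{AGM})
$$
w(K+K')\le w(K)+w(K'),\qquad w(AK)\le\|A\|w(K),
$$
where $A$ is a linear operator, and Chevet's inequality
\begin{equation}\label{chevet}
w(\{a\otimes a':a\in K,\ a'\in K'\})\ll w(K)\rho(K')+\rho(K)w(K').
\end{equation}
We also need a theorem of Rothvoss \cite[Lemma 9]{Ro}.

\begin{Theorem}\label{Roth}
There are absolute constants $\delta_0,\delta_1\in(0,1)$ with the following
property. Let $H\subset\R^n$ be a subspace of codimension at most $\delta_0n$,
and let $K\subset H$ be a symmetric convex set whose standard Gaussian measure
in $H$ is at least $e^{-\delta_0n}$. Then for every $y^0\in(-1,1)^n$ there is
$y\in(y^0+K)\cap[-1,1]^n$ with at least $\delta_1n$ coordinates equal to
$\pm1$.
\end{Theorem}

Put $c_0:=\delta_0/8$ and $N_0:=\lceil8/\delta_0\rceil$. Let $F$ be a family of
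real functions on some set.

{\bf Property $P(N,D)$.} For any points $x^1,\dots,x^N$ there are a set
$I\subset\{1,\dots,N\}$ with $|I|\ge N/2$, a subspace $E\subset\R^I$ with
$\dim E\le c_0N$, vectors $v_i$, $i\in I$, in the unit ball of a Hilbert space,
and a subset $Z$ of that space with $w(Z)\le D$, such that for every $h\in F$
$$
\big(h(x^i)-\langle z,v_i\rangle\big)_{i\in I}\in E\quad\text{for some }z\in Z.
$$

\begin{Lemma}\label{BL1}
Let $F$ have Property $P(N,D)$ with $N\ge N_0$. For any points
$x^1,\dots,x^N$, any $a\in[0,1]^N$ and any $y^0\in(-1,1)^N$ there is
$y\in[-1,1]^N$ with at least $\delta_1N/2$ coordinates equal to $\pm1$ such
that
$$
\sum_ia_i(y_i-y_i^0)=0,\qquad
\sup_{h\in F}\Big|\sum_ia_i(y_i-y_i^0)h(x^i)\Big|\ll D.
$$
\end{Lemma}

\begin{proof}
Let $n:=|I|$ and $Au:=\sum_{i\in I}a_iu_iv_i$ for $u\in\R^I$. The squared
Hilbert--Schmidt norm of $A$ is at most $n$, so at most $\delta_0n/2$ singular
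values of $A$ exceed $(2/\delta_0)^{1/2}$. Let $H\subset\R^I$ be the subspace
orthogonal to the corresponding singular vectors, to $(a_i)_{i\in I}$, and to
all vectors $(a_ie_i)_{i\in I}$, $e\in E$. Its codimension is at most
$\delta_0n/2+1+c_0N\le\delta_0n$, and $\|A|_H\|\le(2/\delta_0)^{1/2}$. By
Markov's inequality the set
$$
K:=\Big\{u\in H:\ \sup_{z\in Z}|\langle z,Au\rangle|\le2(2/\delta_0)^{1/2}D\Big\}
$$
has Gaussian measure at least $1/2\ge e^{-\delta_0n}$. Apply Theorem \ref{Roth}
and set $y_i:=y_i^0$ for $i\notin I$.
\end{proof}

\begin{Lemma}\label{BL2}
Let $D(N)=BN^{1-s}(\log(N+1))^\beta$ with $B,s>0$ and $\beta\ge0$. Let
$m\ge2N_0$, and let $\nu$ be a finitely supported probability measure.

(i) If $F$ has Property $P(N,D(N))$ for all $N\ge m/2$, then there is a
probability measure $\nu'$ on at most $m$ points with
$$
\sup_{h\in F}\Big|\int h\,d\nu-\int h\,d\nu'\Big|\le C(s,\beta)D(m)/m.
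$$

(ii) If $s<1$, the property holds for all $N\ge N_0$, and $|h|\le M_0$ for
$h\in F$, then the masses of $\nu'$ can be taken to be multiples of $1/m$,
with error at most $C(s,\beta)(D(m)+M_0)/m$.
\end{Lemma}

\begin{proof}
(i) Suppose the current measure has $n>m$ atoms, with masses $\la_i$. Choose
$N=\lceil n/2\rceil$ atoms with $\la_i\le2/n$ and apply Lemma \ref{BL1} to them
with $a_i=n\la_i/2$ and $y^0=0$. Changing the sign of $y$ if necessary, we may
assume that at least $\delta_1N/4$ coordinates equal $-1$. Replace the chosen
masses by $\la_i(1+y_i)$. This gives a probability measure with at most
$(1-\delta_1/8)n$ atoms and changes the integrals by $\ll D(n)/n$. Repeat until
at most $m$ atoms remain. The successive values of $n$ decrease geometrically
and exceed $m$, so the errors sum to $\ll D(m)/m$.

(ii) For the masses given by (i) write $m\la_i=k_i+\theta_i$, with integers
$k_i$ and $\theta_i\in[0,1)$. While the number $N$ of indices with
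$0<\theta_i<1$ is at least $N_0$, apply Lemma \ref{BL1} to these indices with
$a_i=1$ and $y_i^0=2\theta_i-1$, and replace $\theta_i$ by $(y_i+1)/2$. The
values of $N$ are at most $m$ and decrease geometrically. Since $s<1$, the sum
$\sum\theta_ih(x^i)$ changes in total by $\ll D(m)$. The integer $\sum\theta_i$
is preserved. Hence the fewer than $N_0$ remaining fractional values can be
rounded to $0$ or $1$ without changing it, at a cost of at most $N_0M_0$.
\end{proof}

\section{Proofs of Theorems \ref{T1}--\ref{T3}}\label{U}

A convex class $W$ containing $f_0$ lies in the symmetric convex class
$W':=[-1,1]f_0+(W-W)$, and $\e_{3n}(W')\le2^{-n}M+2\e_n(W)$ in the relevant
norm. So we may assume that $W$ is symmetric. We refer to general symmetric
convex classes as the case $p=1$, and put
$$
\kappa:=1/2\quad\text{if }p=1,\qquad \kappa:=0\quad\text{if }p>1.
$$
Constants in this section may depend on $M,r,b,p,X$. It suffices to consider
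large $m$ and, by \cite{T2}, $r\ge1/2$.

We use the following known fact. If $P$ is an orthogonal projection such that
$K:=\overline{PW}$ is a convex body in an $n$-dimensional Euclidean space, then
there is an invertible linear map $A$ for which
\begin{equation}\label{pos}
w(AK)\ll n^{1/2}(\log(n+1))^\kappa,\qquad
\text{$C^n$ translates of $AK$ cover }B_2^n.
\end{equation}
For $p>1$ the body $K$ is the unit ball of a quotient of $X$, so its
$K$-convexity constant is bounded by Pisier's theorem. The $\ell$-position then
gives $w(AK)\ll n^{1/2}$ and $w((AK)^\circ)=n^{1/2}$, and the covering bound is
the dual Sudakov inequality (see \cite{Pi,AGM}). For $p=1$, \eqref{pos} is a
result of Paouris and Pathak \cite[Theorems 1.1 and 1.3]{PP}; their two
theorems hold in the same position. The classical $\ell$-position would give
$\kappa=1$ here, which would add $1/2$ to the logarithmic exponents for general
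convex classes.

The next lemma adapts the argument of \cite[Theorem 9.1]{Pi} (see also
\cite{LL}) and a volume comparison of the kind used in \cite{GKS}.

\begin{Lemma}\label{UL}
Let $r>1/2$, or let $r=1/2$ and $p=2$. Let $\nu$ be a probability measure such
that $\|f\|_{L_2(\nu)}\ll1$ on $W$ and
$\e_n:=\e_n(W,L_2(\nu))\ll n^{-r}(\log(n+1))^b$. Then there are mutually
orthogonal subspaces $H_l\subset L_2(\nu)$, $l\ge1$, with $\dim H_l\le2^l$,
whose orthogonal projections $P_l$ satisfy $f=\sum_lP_lf$ for $f\in W$ and
\begin{equation}\label{blocks}
\rho(P_lW)\ll2^{l(1/p-1/2-r)}l^b,\qquad w(P_lW)\ll2^{l(1/2-r)}l^{b+\kappa}.
\end{equation}
If $\nu$ is supported on at most $2^L$ points, $L\ge1$, we can take $H_l=\{0\}$
for $l>L$.
\end{Lemma}

\begin{proof}
We first find, for each $l\ge1$, subspaces $V_l'$ and $V_l''$ of dimension at
most $2^{l-1}$ such that the projections of $W$ onto their orthogonal
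complements satisfy the first and the second bound in \eqref{blocks},
respectively.

Suppose that no subspace of dimension less than $n$ approximates $W$ within
$\delta$. Choose $f_1,\dots,f_n\in W$, each at distance greater than $\delta$
from the span of the previous ones. The map $t\mapsto\sum t_if_i$ multiplies
$n$-dimensional volume by at least $\delta^n$. It sends at least half of the
cube $[-1,1]^n$ into $Cn^{1/p}W$. This follows from convexity if $p=1$, and
from the type inequality and Markov's inequality if $p>1$. Therefore
$$
2^{n-1}\delta^n\le(Cn^{1/p})^n\,2^n\e_n^n\vol B_2^n,
$$
and $\delta\ll n^{1/p-1/2}\e_n$. This gives $V_l'$. If $p=2$, the second bound
in \eqref{blocks} follows from the first, because
$w(P_lW)\le2^{l/2}\rho(P_lW)$. In that case $V_l''$ is not needed and we set it
equal to $\{0\}$.

Now let $r>1/2$. Let $U$ be a subspace of the closed span of $W$ with
$k<\dim U\le2k$. Take $A$ from \eqref{pos} for $K=\overline{P_UW}$. By polar
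decomposition we may assume that $A$ is positive definite. Let $U'$ be spanned
by eigenvectors for the $k$ smallest eigenvalues of $A$, and let $\alpha$ be
the largest of these eigenvalues. Projecting the covering in \eqref{pos} onto
$U'$ gives
$$
\vol B_2^k\le C^{2k}\vol(AP_{U'}K)\le C^{2k}\alpha^k2^k\e_k^k\vol B_2^k.
$$
Hence $1/\alpha\ll\e_k$, and
$$
w(P_{U\ominus U'}W)\le w(AK)/\alpha\ll k^{1/2}(\log(k+1))^\kappa\e_k.
$$
Iterate this over decreasing powers of two, down to $k=2^{l-1}$. We find that
every finite-dimensional subspace $U$ of the closed span of $W$ contains a
subspace $V$ with $\dim V\le2^{l-1}$ and
$$
w(P_{U\ominus V}W)\le D_l:=C2^{l(1/2-r)}l^{b+\kappa}.
$$
If the span of $W$ is finite-dimensional, this gives $V_l''$. Otherwise take
finite-dimensional $U^1\subset U^2\subset\dots$ with dense union, and the
corresponding $V^s$. Along a subsequence, orthonormal bases of $V^s$ converge
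weakly to some vectors $e_i$. Put $Qf:=\sum\langle f,e_i\rangle e_i$. For finite
$W_0\subset W$ and $t\le s$ we have
$w(P_{U^t}(\mathrm{Id}-P_{V^s})W_0)\le D_l$. Letting $s\to\infty$ and then
$t\to\infty$, we get $w((\mathrm{Id}-Q)W)\le D_l$. So the span of the $e_i$
serves as $V_l''$.

Finally, let $U_l:=\sum_{i\le l}(V_i'+V_i'')$, $U_0:=\{0\}$ and
$H_l:=U_l\ominus U_{l-1}$. For $l\ge2$ the space $H_l$ is orthogonal to
$V_{l-1}'$ and $V_{l-1}''$, which gives \eqref{blocks}. For $l=1$ the bounds are
trivial. The expansion of $f$ converges since $r>1/p-1/2$. In the finitely
supported case take $U_L:=L_2(\nu)$ instead and stop.
\end{proof}

{\bf Squares as tensors.} Let $\phi_l(x)$ be the vector of values at $x$ of an
orthonormal basis of $H_l$, and let $\hat f_l$ be the coefficient vector of
$f_l:=P_lf$. Given $\omega_l>0$ with $\sum\omega_l\le4$, put
$$
\Phi(x):=\bigoplus_l(\omega_l2^{-l})^{1/2}\phi_l(x),\qquad
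a(f):=\bigoplus_la_l(f),\quad a_l(f):=(2^l/\omega_l)^{1/2}\hat f_l.
$$
Then $\int|\Phi|^2d\nu\le4$ and
$f_lf_j=\langle a_l(f)\otimes a_j(f),\Phi\otimes\Phi\rangle$.

Let $\Gamma$ be a finite set of pairs $(l,j)$ with $j\le l$. The products of
functions from $H_l$ and $H_j$, $(l,j)\in\Gamma$, span a space $E_\Gamma$ with
$\dim E_\Gamma\le\sum_\Gamma2^{l+j}$. On any set where
$f=\langle a(f),\Phi\rangle$ for all $f\in W$, we get
\begin{equation}\label{rep}
f^2-\langle z(f),\Phi\otimes\Phi\rangle\in E_\Gamma.
\end{equation}
Here $z(f)$ is the sum of those $a_l(f)\otimes a_j(f)$ for which neither $(l,j)$
nor $(j,l)$ belongs to $\Gamma$. By \eqref{chevet} and \eqref{blocks},
\begin{equation}\label{S}
w(z(W))\ll S:=\sum_{j\le l,\ (l,j)\notin\Gamma}
(\omega_l\omega_j)^{-1/2}\,2^{l(1-r)}\,2^{j(1/p-r)}\,l^{b+\kappa}j^b.
\end{equation}
We have kept only the larger of the two terms in Chevet's inequality.

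For $p>1$ we fix $\theta\in(0,1]$ with $\theta(r-1)<1-1/p$. For $J\in\N$ we then
choose
\begin{equation}\label{choice}
\omega_l=l^{-2}+(1+|l-J|)^{-2},\qquad
\Gamma=\{(l,j):\ j\le l,\ l+(1+\theta)j\le J\}.
\end{equation}
In this case $\dim E_\Gamma\le\sum_j2^{J+1-\theta j}\le C_\theta2^J$.
Substituting $l=J+u$ in \eqref{S} gives
\begin{equation}\label{S2}
S\ll2^{J(1-r)}J^b\sum_{j\ge1}j^{b+1}2^{j(1/p-r)}
\sum_{u>-(1+\theta)j}(1+|u|)^{b+1}2^{u(1-r)}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{T2}]
Apply Lemma \ref{UL} with $\nu=\mu$. If $p>1$, use \eqref{choice} with the
largest $J$ such that $C_\theta2^J\le c_0m/2$. Since $r>1$, the inner sum in
\eqref{S2} is $\ll j^{b+1}2^{(1+\theta)(r-1)j}$. By the choice of $\theta$ the
sum over $j$ converges, so
$$
S\ll m^{1-r}(\log m)^b.
$$
If $p=1$, take the largest $J$ with $2(J+1)2^J\le c_0m/2$, so that $2^J$ is of
order $m/\log m$. Let $\omega_l=J(J+l)^{-2}$, and let $\Gamma$ consist of the
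pairs with $l+j\le J$. Grouping the terms of \eqref{S} by $t=l+j$, we obtain
$$
S\ll\sum_{t>J}t\cdot\frac{t^2}{J}\cdot2^{t(1-r)}t^{2b+1/2}
\ll2^{J(1-r)}J^{2b+5/2}\ll m^{1-r}(\log m)^{r+2b+3/2}.
$$
In both cases $\dim E_\Gamma\le c_0m/2$. It remains to show that
$er_m^+(W)\ll S/m$.

By \eqref{blocks} the series $\sum_l\sup_{f\in W}|a_l(f)|$ converges. Hence
$f\mapsto a(f)$ is bounded on $W$ and continuous there with respect to the
uniform norm. For each $f\in W$ we have $f=\langle a(f),\Phi\rangle$ almost
everywhere. Since $\C(\Omega)$ is separable, this identity holds for all
$f\in W$ on one set of full measure.

Let $\Omega'$ be the part of this set where $\Phi\ne0$. All $f\in W$ vanish on
the other part, so we may assume that $c:=\int|\Phi|^2d\mu>0$. On $\Omega'$
consider the probability measure $d\tilde\mu=c^{-1}|\Phi|^2d\mu$, the unit
vectors $v(x):=\Phi(x)\otimes\Phi(x)/|\Phi(x)|^2$, and the family $F$ of
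functions
$$
f^2/|\Phi|^2=\langle a(f)\otimes a(f),v\rangle,\qquad f\in W.
$$
By the law of large numbers in Hilbert space, applied to $v$, the
$\tilde\mu$-integrals over $F$ can be uniformly approximated by integrals with
respect to finitely supported probability measures on $\Omega'$. By \eqref{rep}
and \eqref{S}, $F$ has Property $P(N,CS)$ for all $N\ge m/2$. Lemma
\ref{BL2}(i) with $s=1$, $\beta=0$ gives nodes $\xi^i\in\Omega'$ and masses
$\la_i\ge0$ with error $\ll S/m$ on $F$. The weights $c\la_i/|\Phi(\xi^i)|^2$
give the required formula for $W$.
\end{proof}

Theorem \ref{T2} contains the case $r>1$ of Theorem \ref{T1}. From now on
$r\le1$, condition \eqref{ent} holds, and $F:=\{f^2:f\in W\}$. This family is
totally bounded in $\C(\Omega)$, so $\mu$ can be replaced by a finitely
supported probability measure with arbitrarily small error. By Lemma \ref{BL2}
it is enough to verify Property $P(N,D)$ with a suitable $D$. For bounded $N$ it
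holds with $D\ll1$, the $v_i$ being the coordinate vectors. So let $N$ be large.

Given $x^1,\dots,x^N$, apply Lemma \ref{UL} to $\nu=N^{-1}\sum\delta_{x^i}$ with
$L:=\lceil\log N\rceil$. All sums over $l$ now stop at $L$. The set
$I:=\{i:|\Phi(x^i)|^2\le8\}$ has at least $N/2$ elements. We use \eqref{rep} on
$I$ with $v_i=\Phi(x^i)\otimes\Phi(x^i)/8$. This gives Property $P(N,CS)$
whenever $\dim E_\Gamma\le c_0N$.

\begin{proof}[Proof of Theorem \ref{T3}]
Take $\Gamma=\emptyset$ and $\omega_l=1/L$. Then $S\ll N^{2-2r}L^{2b+7/2}$, and
Lemma \ref{BL2}(i) applies with $s=2r-1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
We verify Property $P(N,CN^{1-r}L^b)$. Both assertions then follow from Lemma
\ref{BL2} with $s=r$.

{\it The case $1/p<r\le1$.} Use \eqref{choice} with the largest $J$ such that
$C_\theta2^J\le c_0N$. In \eqref{S2} we now have $u\le L-J\ll1$, so the inner sum
is $\ll j^{b+2}$. Since $r>1/p$, it follows that $S\ll N^{1-r}L^b$.

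{\it The case $p=2$, $r=1/2$.} Take $\omega_l$ from \eqref{choice} with $J=L$.
Then
\begin{equation}\label{chr}
|\phi_l(x^i)|\ll2^{l/2}\min(l,\,1+L-l),\qquad i\in I.
\end{equation}
Let $u_1:=\lceil\sqrt L\rceil$, $f':=\sum_{l\le L-u_1}f_l$ and $f'':=f-f'$. We
have
$$
f^2=(f')^2-(f'')^2+2\sum_{0\le u<u_1}ff_{L-u}.
$$
We represent $(f')^2$ as above, with $\Gamma=\emptyset$. The resulting width is
$\ll L^{2b+4}2^{(L-u_1)/2}\ll\sqrt N$. For the other terms we take as $v_i$ the
coordinate vectors of $\R^I$. The two representations are then combined by
taking a direct sum, which costs a factor $\sqrt2$.

The vector of values of $(f'')^2$ has $\ell_1$ norm at most
$N\|f''\|_{L_2(\nu)}^2\ll2^{u_1}L^{2b}$. So these vectors form a set of width
$\ll2^{u_1}L^{2b+1/2}\ll\sqrt N$.

Now let $l=L-u$, $0\le u<u_1$. Put $Q_u:=\sum_{j<u/2-u_0}P_j$, where $u_0$ is an
absolute constant. The products $f_lQ_uf$ lie in a space of dimension at most
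$2^{L-u/2-u_0+1}$. We take for $E$ the sum of these spaces, and choose $u_0$ so
that $\dim E\le c_0N$. It remains to treat $f_lh$, where $h:=f-Q_uf$. By
\eqref{blocks},
$$
\|h\|_{L_2(\nu)}\ll2^{-u/4}(u+1)^b.
$$
By \eqref{chr}, the operator $\mathrm{Id}-Q_u$ from $\C(\Omega)$ to
$\ell_\infty(I)$ has norm $\ll2^{u_1}$. For a standard Gaussian vector $g\in\R^I$
we have
$$
\Big|\sum_{i\in I}g_if_l(x^i)h(x^i)\Big|\le\rho(P_lW)Y_h,\qquad
Y_h:=\Big|\sum_{i\in I}g_ih(x^i)\phi_l(x^i)\Big|.
$$
Computing the second moment and using \eqref{chr}, we get
$$
\E Y_h\ll\sqrt N\,2^{l/2}2^{-u/4}(u+1)^{b+1}.
$$
By orthonormality, $|\sum_{i\in I}y_i\phi_l(x^i)|\le\sqrt N|y|$. Thus $Y_h$ is
Lipschitz in $g$ with constant $\ll\sqrt N2^{u_1}$, and
$|Y_h-Y_{h'}|\le\sqrt N|g|\,\|h-h'\|_{\ell_\infty(I)}$.

Take a net of $W$ in the uniform norm with at most $2^{\lceil\sqrt N\rceil}$
elements and accuracy $\ll N^{-1/4}L^b$. Gaussian concentration on this net and
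the last inequality yield
$$
\E\sup_hY_h\le\sup_h\E Y_h+CN^{3/4}2^{u_1}L^b.
$$
Since $\rho(P_lW)\ll2^{-l/2}L^b$, the total width of the terms $f_lh$ is
$$
\ll\sum_{0\le u<u_1}\Big(\sqrt NL^b\,2^{-u/4}(u+1)^{b+1}
+N^{1/4}2^{2u_1}L^{2b}\Big)\ll\sqrt NL^b.
$$
This completes the proof.
\end{proof}

\section{Proofs of Theorems \ref{T4} and \ref{T5}}\label{L}

Theorem \ref{T4} exploits the fact that squares of linear forms in $d$ variables
span a space of dimension about $d^2/2$, not $d^2$. Tensor powers turn this
factor $2$ into a power of $m$, and restriction to random points keeps the
uniform entropy small.

\begin{Lemma}\label{LL1}
Let $1/2<r<1$. There are integers $d\ge3$, $j_0\ge1$ and numbers $\gamma>1$,
$c>0$, depending only on $r$, with the following property. Let $j\ge j_0$,
$n:=d^j$ and $R:=\binom d2^j$. Then there are a set $I$ with $cR/j\le|I|\le R$
and vectors $u^s\in[-1,1]^I$, $1\le s\le n^{10}$, whose absolutely convex hull
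$K_j$ satisfies
$$
\e_k(K_j,\ell_\infty)\le(k+1)^{-r},\qquad k\ge0,
$$
and such that
\begin{equation}\label{low}
\max_s\Big|\sum_{i\in I}z_i(u_i^s)^2\Big|\ge cj^{-4}\gamma^jR^{1/2-r}|z|,
\qquad z\in\R^I.
\end{equation}
\end{Lemma}

\begin{proof}
Put $\eta:=(r-1/2)/4$, $q:=\lceil26/\eta\rceil$ and $\tau:=\sqrt{2/d}$. Fix $d$
so large that
$$
d^{\eta/2}\ge2q,\qquad\gamma:=2^{1-r}(1-1/d)^rd^{-20\tau}>1.
$$
Constants below depend only on $r$, and $j$ is large. Let $B:=n^\eta$ and
$\Delta:=6+n^{20\tau}$. On $G:=(\{-1,1\}^d)^j$, with the uniform probability
measure $\sigma$, consider the kernel
$$
A(x,y):=\prod_{t=1}^jd^{-1/2}\langle x_t,y_t\rangle.
$$
It has rank at most $n$, and
$$
A(x,y)^2=\prod_{t=1}^j\Big(1+\frac2d\sum_{a<a'}x_{ta}x_{ta'}y_{ta}y_{ta'}\Big)
=\sum_\chi c_\chi\chi(x)\chi(y).
$$
Here $\chi$ runs over the characters of $G$, and
$0\le c_\chi\le\tau^{\deg\chi}$. There are $R$ characters with
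$c_\chi=(2/d)^j$, which we call the top characters.

Bonami's hypercontractive inequality (see \cite[Chapter 9]{OD}) states in
particular that
$\sum_\chi\tau^{\deg\chi}\widehat{1_E}(\chi)^2\le\sigma(E)^{2/(1+\tau)}$ for
$E\subset G$. Write $\av_E$ for the average over $E$. By the Cauchy--Schwarz
inequality,
\begin{equation}\label{hyp}
\av_{E\times E'}A^2\le n^{20\tau}\qquad\text{if }\sigma(E),\sigma(E')\ge n^{-10}.
\end{equation}

Choose $x^1,\dots,x^R$ and $y^1,\dots,y^{n^{10}}$ independently with
distribution $\sigma$. Note that $R\le n^2$. Each of the assertions in Steps
1--3 holds with probability tending to $1$ as $j\to\infty$.

{\it Step 1. We have $A(x^i,y^s)^2\le B$ for all $i,s$.}
Khinchin's inequality gives $\E A^{2q}\le(2q)^{qj}$. Hence a given pair fails
with probability at most $(2q/d^\eta)^{qj}\le n^{-13}$, and there are at most
$n^{12}$ pairs.

{\it Step 2. If $0\le\alpha_i,\la_s\le n^{-1/2}$, $\sum\alpha_i=1$ and
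$\sum\la_s\le1$, then}
\begin{equation}\label{rect}
\sum_{i,s}\alpha_i\la_sA(x^i,y^s)^2\le\Delta.
\end{equation}
Let $\tilde A:=\min(A^2,B)$, and let $\mathcal F$ be the convex hull of the
functions $\tilde A(x,\cdot)$, $x\in G$. By Hoeffding's inequality, every member
of $\mathcal F$ is within $1$, uniformly on $G$, of an average of
$k_1:=\lceil B^2\ln(4|G|)\rceil$ of these functions. There are at most
$2^{djk_1}$ such averages $\varphi'$.

For each of them let $t(\varphi')$ be the largest $t$ with
$\sigma\{\varphi'\ge t\}\ge n^{-10}$. Then
$\sigma\{\varphi'>t(\varphi')\}<n^{-10}$. The probability that this last set
contains at least $k_2:=2djk_1$ of the points $y^s$ is at most $1/k_2!$, and the
same holds for the points $x^i$. By the union bound we may assume that none of
these events occurs. Also $Bk_2\ll j^2n^{3\eta}$, so $Bk_2\le\sqrt n$ for large
$j$.

Given $\varphi\in\mathcal F$, take its approximation $\varphi'$ and let
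$E:=\{\varphi'\ge t(\varphi')\}$. Then $\sigma(E)\ge n^{-10}$ and
$$
\sum_s\la_s\varphi(y^s)\le1+t(\varphi')+Bk_2n^{-1/2}\le3+\av_E\varphi.
$$
The same estimate holds for $\sum_i\alpha_i\varphi(x^i)$. Apply the first
estimate to $\varphi=\sum_i\alpha_i\tilde A(x^i,\cdot)$. Then apply the second to
$\av_{y\in E}\tilde A(\cdot,y)$, which lies in $\mathcal F$ by the symmetry of
$\tilde A$. This gives
$$
\sum_{i,s}\alpha_i\la_s\tilde A(x^i,y^s)\le6+\av_{E'\times E}\tilde A
$$
for some $E'$ with $\sigma(E')\ge n^{-10}$. Now \eqref{rect} follows from Step 1
and \eqref{hyp}.

{\it Step 3. There is $I\subset\{1,\dots,R\}$ with $|I|\gg R/j$ such that}
\begin{equation}\label{inv}
\max_s\Big|\sum_{i\in I}z_iA(x^i,y^s)^2\Big|\gg(2/d)^jR^{1/2}|z|,
\qquad z\in\R^I.
\end{equation}
Let $\Psi_i:=R^{-1/2}(\chi(x^i))_{\chi\ \mathrm{top}}$. These are independent unit
vectors in $\R^R$ with $\sum_i\E\,\Psi_i\Psi_i^T=\mathrm{Id}$. By the matrix
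Chernoff inequality \cite{Tr}, for $t\ge e$ the event
$\|\sum\Psi_i\Psi_i^T\|>t$ has probability at most $R(e/t)^t$. Take $t=\ln R$.
Outside this event, the restricted invertibility theorem \cite{BT} provides $I$
with $|I|\gg R/t$ and $|\sum_{i\in I}z_i\Psi_i|\gg|z|$ for all $z$. By Parseval's
identity,
$$
\int\Big(\sum_{i\in I}z_iA(x^i,y)^2\Big)^2d\sigma(y)
\ge(2/d)^{2j}R\Big|\sum_{i\in I}z_i\Psi_i\Big|^2\gg(2/d)^{2j}R\,|z|^2.
$$
We now replace the integral by the average over the $y^s$. Since $A^2\le n$, each
entry of the $R\times R$ matrix $n^{-10}\sum_sA(x^i,y^s)^2A(x^{i'},y^s)^2$ has
variance at most $n^{-6}$, given the $x^i$. So with probability at least $1-1/n$
this matrix differs from its conditional mean by at most $n^{-1/2}$ in the
Hilbert--Schmidt norm. Since $(2/d)^{2j}R\ge1$, this proves \eqref{inv}.

Fix points for which Steps 1--3 hold. Let $K$ be the absolutely convex hull of
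the vectors $a^s:=(A(x^i,y^s))_{i\in I}$.

{\it Step 4. For all $k\ge0$,}
\begin{equation}\label{entK}
\e_k(K,\ell_\infty)\ll j^2\Delta^{1/2}n^{r-1/2}(k+1)^{-r}.
\end{equation}
We use Maurey's empirical method and then pass from sparse approximation to
entropy, as in \cite{T3}. Let $1\le k\le n$ and $f=\sum\pm\la_sa^s\in K$, where
$\la_s\ge0$ and $\sum\la_s\le1$. Fewer than $k$ terms have $\la_s>1/k$, and we
keep these terms unchanged. The sum of the others is the mean of a random vector
$\zeta$ which equals $\pm a^s$ with probability $\la_s$ for the remaining $s$,
and equals $0$ otherwise. Let $V_i:=\E\zeta_i^2\le B$. By Bernstein's inequality
and the union bound, some average of $k$ realizations of $\zeta$ approximates
$\E\zeta$ in every coordinate $i$ with error
$$
\ll j\big(\sqrt{V_i/k}+\sqrt B/k\big).
$$
If $k\le\sqrt n$, we use $V_i\le B\le(n/k)^{2r-1}$. If $k>\sqrt n$, then $B\le k$,
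and by \eqref{rect} fewer than $k$ indices satisfy $V_i>\Delta$. We correct these
coordinates exactly. In both cases $f$ is within
$$
\delta_k:=Cj\Delta^{1/2}n^{r-1/2}k^{-r}
$$
of the span of at most $3k$ vectors chosen from the $a^s$ and the coordinate
vectors.

There are at most $(2n^{10})^{3k}$ such spans. Since $\delta_k\ge n^{-1/2}$, the
ball of radius $\sqrt B+\delta_k$ in each span has a $\delta_k$-net with at most
$(6n)^{3k}$ elements. Hence $\e_{C_1jk}(K)\le4\delta_k$ for $1\le k\le n$, with an
integer constant $C_1\ge2\log d$. Together with $\e_0(K)\le\sqrt B\le\delta_1$,
this proves \eqref{entK} for $k\le C_1jn$. For larger $k$ we use that $K$ has
dimension at most $n$:
$$
\e_k(K)\ll\sqrt B\,2^{-k/n}\le n^{-1/2}2^{-k/(2n)}\ll n^{r-1/2}k^{-r}.
$$

Finally, put $u^s:=c'j^{-2}\Delta^{-1/2}n^{1/2-r}a^s$ with a small $c'>0$. The
uniform bound and the entropy bound follow from Steps 1 and 4. Inequality
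\eqref{low} follows from \eqref{inv}, since $\Delta\le7n^{20\tau}$ and
$$
n^{-20\tau}n^{1-2r}(2/d)^j=\gamma^jR^{-r}.
$$
The lemma is proved.
\end{proof}

By the tent on an interval we mean the continuous function that equals $1$ at
the midpoint, vanishes outside the interval, and is linear on each half.

\begin{proof}[Proof of Theorem \ref{T4}]
For $j\ge j_0$ let $I_j$, $R_j$, $u^{j,s}$ be given by Lemma \ref{LL1}. Choose
disjoint intervals in $[0,1]$ of lengths $1/(2j^2)$. Divide the $j$th interval
into $|I_j|$ equal parts, with tents $\psi_{j,i}$. For $u\in\R^{I_j}$ put
$T_ju:=j^{-2}\sum_iu_i\psi_{j,i}$, and let $W_1:=\sum_jT_jK_j$. This is a class of
continuous functions bounded by $1$. Covering $K_j$ by $2^{k_j}$ balls, where
$k_j=\lfloor k/(2j^2)\rfloor$, we get
$$
\e_k(W_1,L_\infty)\le\sup_jj^{-2}(k_j+1)^{-r}\le2k^{-r}.
$$
Choose $p\in(1,2]$ with $\gamma_1:=\gamma d^{-20(1-1/p)}>1$, and define
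$$
W:=\Big\{\frac14\sum_{j,s}t_{j,s}\,d^{-10j(1-1/p)}\,T_ju^{j,s}:\
\|t\|_{\ell_p}\le1\Big\}.
$$
This class is of type $p$. By H\"older's inequality $W\subset W_1/4$, so
\eqref{ent} holds with $M=1$ and $b=0$.

Given $m$, take the least $j\ge j_0$ with $cR_j/j\ge2m$. Then $R_j\ll jm$, and $j$
is of order $\log(m+1)$. For any $m$ nodes and any real weights, the
discretization error on $T_ju$ has the form $(6j^6)^{-1}|\sum_iz_iu_i^2|$, with
$z$ independent of $u$. Here $z_i=1/|I_j|$ whenever $\psi_{j,i}$ vanishes at all
nodes. This holds for at least half of the indices, so $|z|\ge(2R_j)^{-1/2}$. By
\eqref{low},
$$
er_m^o(W)\gg j^{-10}\gamma_1^jR_j^{-r}\gg m^{-r+\delta}
$$
with some $\delta=\delta(r)>0$.
\end{proof}

For the next proof we recall Sch\"utt's estimates \cite{Sch}. For
$1\le q<\infty$,
\begin{equation}\label{sch}
\e_k(B_q^n,\ell_\infty^n)\ll
\begin{cases}
\big((k+1)^{-1}\log\frac{2n}{k+1}\big)^{1/q},&0\le k<n,\\
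2^{-k/n}n^{-1/q},&k\ge n.
\end{cases}
\end{equation}

\begin{proof}[Proof of Theorem \ref{T5}]
Take the least $L$ with $L2^{5L}\ge2m$. Divide $[0,1]$ into $L$ equal parts,
indexed by $l=L+1,\dots,2L$. Divide part $l$ into $2^{5L}$ equal cells, and label
them by the positions in a table with $2^l$ rows and $2^{5L-l}$ columns. A row
function is the sum of the tents on the cells of one row. Column functions are
defined in the same way.

Let $h_s:=2^{s(1-r)}L^b$. Let $W_l$ be $h_l$ times the absolutely convex hull of
the row functions of part $l$, and let $W_{5L-l}$ be $h_{5L-l}$ times that of its
column functions. Each $W_s$ is isometric, in the uniform norm, to
$h_sB_1^{2^s}\subset\ell_\infty^{2^s}$. Put $W:=\sum_sW_s$.

For an integer $t\ge0$ let $k_s:=\lceil(r+1)(t-s+1)\rceil2^s$ if $s\le t$, and
$k_s:=\lfloor2^t(s-t)^{-2}\rfloor$ if $s>t$. Then $\sum k_s\ll2^t$, and
\eqref{sch} gives
$$
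\e_{k_s}(W_s,L_\infty)\ll L^b2^{-tr}\times
\begin{cases}
2^{-(t-s)},&s\le t,\\
(s-t)^32^{-(r-1)(s-t)},&s>t.
\end{cases}
$$
Since $L\le s\le(t+1)(1+|s-t|)$, these numbers sum to $\ll2^{-tr}(t+1)^b$. Each
$W_s$ is supported on a set of measure $1/L$, so in $L_2$ the same estimates hold
with an extra factor $L^{-1/2}$. Also $\sqrt L\sum_sh_s\ll1$. Thus for a small
$c=c(r,b)$ the class $cW$ satisfies \eqref{ent} and the class $c\sqrt L\,W$
satisfies \eqref{ent2}, both with $M=1$.

Now take any $m$ nodes. At least $L/2$ parts contain a cell with no node in its
interior. Choose one such cell in each of these parts. Let $u$ be the sum of the
row functions through the chosen cells, with coefficients $h_l$. Let $v$ be the
sum of the column functions through them, with coefficients $h_{5L-l}$. Then
$u\pm v\in W$, and $(u+v)^2-(u-v)^2=4uv$ vanishes at all nodes. So for any weights
the error on one of the functions $u\pm v$ is at least
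$$
2\int_0^1uv\,dx\ge2\cdot\frac L2\cdot\frac{2^{5L(1-r)}L^{2b}}{3L2^{5L}}
\gg m^{-r}(\log m)^{r+2b}.
$$
Multiplying the class by $\sqrt L$ multiplies this bound by $L$.
\end{proof}

\section{Discussion}\label{Disc}

The order in Theorem \ref{T1} cannot be improved for any $r$ and $b$. To see
this, fix $q\ge2$ with $q>1/r$, and let $\psi_1,\dots,\psi_{2m}$ be the tents on
$2m$ equal parts of $[0,1]$. The functions
$$
t_0+m^{1/q-r}(\log(m+1))^b\sum_{i=1}^{2m}t_i\psi_i,\qquad\|t\|_{\ell_q}\le1,
$$
form a class of type $2$. By \eqref{sch} it satisfies \eqref{ent} up to a factor
independent of $m$. For any $m$ nodes it contains $(1\pm h)/2$, where $h$ vanishes
at the nodes and $\int h\gg m^{-r}(\log(m+1))^b$. The error on one of these two
functions is at least $\frac12\int h$.

Unequal weights are needed when $r>1$. If $\Omega$ consists of two points of mass
$1/2$ and $W$ contains the indicator of one of them, then $er_m(W)\ge1/(2m)$ for
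odd $m$. Theorem \ref{T4} shows that for $1/2<r<1$ some relation between $r$ and
$p$ is needed in Theorem \ref{T1}. We do not claim that $r>1/p$ is the weakest
such relation.

The constants in Theorems \ref{T1}--\ref{T3} do not depend on $\mu$. For example,
let $\mathbf W_q^r$ be the Sobolev class of mixed smoothness on the
$d$-dimensional torus, where $1<q<\infty$ and $r>\max(1/q,1/2)$. Its entropy
numbers in the uniform norm are $\ll n^{-r}(\log(n+1))^{r(d-1)+1/2}$ (see
\cite[Chapter 6]{DTU}). By Theorem \ref{T1} the same bound holds for
$er_n^+(\mathbf W_q^r)$ for every probability measure, and for
$er_n(\mathbf W_q^r)$ if $r<1$. For the Lebesgue measure, special cubature
formulas can give smaller logarithmic factors (see \cite{T1} for $q=2$).

Two questions on general convex classes are left open. For $1/2<r<1$, the best
exponent of decay of $er_m^o$ guaranteed by \eqref{ent} is at least
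$\max(1/2,2r-1)$ and strictly less than $r$, and we do not know its value. For
$r>1$, the best logarithmic exponent under \eqref{ent2} lies between $r+2b+1$ and
$r+2b+3/2$. This gap comes entirely from the factor $(\log(n+1))^{1/2}$ in
\eqref{pos}.

\end{document}
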